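\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\wls}{w_{\mathrm{LS}}}
\newcommand{\wml}{w_{\mathrm{ML}}}
\newcommand{\wiso}{w_{\mathrm{iso}}}

\begin{document}

\title{On Cross-Validation for Epanechnikov Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epanechnikov Mean Shift has one parameter, the bandwidth. Huang, Fu and Sidiropoulos tuned it by leave-one-out cross-validation, and observed that on spherical Gaussian mixtures in $\R^d$ the result is close to $\sigma\sqrt{2d}$. We ask whether a cross-validated bandwidth actually makes the method work in high dimension. The answer depends on the criterion. For $M$ data points with $\log M=o(d)$, least-squares and likelihood cross-validation both select $(1+o(1))\sigma\sqrt{2d}$. Yet the least-squares bandwidth turns almost every data point into a cluster of its own, however well separated the mixture is. This persists up to a sharp threshold at $\log M=\frac{1-\log2}{8}d^2$. The likelihood bandwidth recovers a separated mixture exactly, for \emph{every} sample size. The reason is that Mean Shift starts to succeed exactly at the bandwidth where the last data point acquires a neighbor, and the likelihood is finite only beyond that bandwidth. For $\log M=o(d)$, the separation needed by Mean Shift and by its deflation variant is $\sigma\sqrt d$, and this constant is sharp.
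\end{abstract}

\section{Introduction}

Mean Shift \cite{FH,CM} clusters a data set $\{x_m\}_{m=1}^M\subseteq\R^d$ by moving each point uphill on a kernel density estimate (KDE). It does not need the number of clusters, but it does need a bandwidth. Huang, Fu and Sidiropoulos \cite{HFS} showed that the version with the Epanechnikov kernel, after a small repair, stops at a mode in finitely many steps. They applied it to Gaussian mixtures with covariance $\sigma^2I$ in dimension $100$, tuned the bandwidth by least-squares cross-validation, and remarked that the selected value was very close to $\sigma\sqrt{2d}$. This raises a question: why does cross-validation select this value, and does Mean Shift find the clusters at the value it selects?

There are two classical leave-one-out criteria, least squares \cite{Rudemo,Bowman} and likelihood \cite{Duin}. In fixed dimension the theory favors the first. Least-squares cross-validation is asymptotically optimal for bounded densities \cite{Stone}. With a compactly supported kernel, the likelihood bandwidth must exceed every nearest-neighbor distance, which can make the KDE inconsistent \cite{SG}. For growing dimension, the closest work we know is by Biroli and M\'ezard \cite{BM}, who take $\log M$ proportional to $d$. They point out that squared error is then dominated by atypical samples, and recommend the Kullback--Leibler loss. They study oracle bandwidths for density estimation, and not data-driven bandwidths or clustering.

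On the clustering side, bandwidth selectors have been compared by simulation \cite{ChM}. Azizyan et al.\ \cite{ACSW} bound the risk of mode clustering in high dimension. Their result for spherical Gaussian mixtures uses a small fixed bandwidth, holds for sufficiently large samples, and requires each mean to be more than $\sigma\sqrt{32d}$ from the cluster boundaries. We know of no guarantee that covers a cross-validated bandwidth in growing dimension.

This paper answers the question for both criteria, as $d\to\infty$ with no restriction on the growth of $M$. We first show that least-squares cross-validation leaves almost every point without a neighbor until $\log M$ reaches $\frac{1-\log2}{8}d^2$ (Theorem~\ref{thm:ls}). We then show that Mean Shift begins to recover a separated mixture exactly when the bandwidth reaches the largest nearest-neighbor distance (Theorem~\ref{thm:hit}). This statement is modeled on results for random geometric graphs, where connectivity is governed by the last isolated vertex \cite{Pen97,Pen98}. It follows that likelihood cross-validation gives exact recovery (Theorem~\ref{thm:ml}), thanks to the very property for which it was criticized in \cite{SG}. Finally, we find the sharp separation for subexponential samples, and prove that the deflation procedure of \cite{HFS} works down to it without knowing $\sigma$ (Theorem~\ref{thm:defl}).

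\subsection{Illustrative Example}

The mechanism is visible in an example that can be checked by hand from Lemma~\ref{lem:crit} below. Take two groups of five points in $\R^{1000}$. Within a group all squared distances equal $1$, except that one pair in the first group has squared distance $0.9$. Points of different groups are at distance at least $3$.

Up to a positive constant factor, the least-squares criterion is below $-10^{15}$ at squared bandwidth $w^2=0.92$, and is at least $-10$ for all $w\ge1$. Its minimizer is therefore less than $1$, and eight of the ten points become singleton clusters. The factor $w^{-d}$ in the kernel has let a single pair decide the bandwidth.

The leave-one-out likelihood is zero for $w\le1$. A comparison with $w^2=1.01$ shows that its maximizer satisfies $1<w^2<1.03$. There, Mean Shift returns the two groups.

\section{Background: Cross-Validation and Mean Shift}

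\subsection{Cross-Validation}

Let $V_d$ be the volume of the unit ball. The Epanechnikov kernel and the KDE are
\[
K_w(z)=\frac{c_d}{w^d}\Big[1-\frac{\|z\|^2}{w^2}\Big]_+,\qquad c_d=\frac{d+2}{2V_d},\qquad
\widehat p(z)=\frac1M\sum_{m=1}^MK_w(z-x_m).
\]
Let $\widehat p_{-m}$ be the KDE of the points other than $x_m$. The two criteria are
\[
\LS(w)=\int\widehat p^{\,2}-\frac2M\sum_m\widehat p_{-m}(x_m),\qquad
\ML(w)=\frac1M\sum_m\log\widehat p_{-m}(x_m).
\]
We write $\wls$ for any minimizer of $\LS$ over $w>0$, and $\wml$ for any maximizer of $\ML$.

\subsection{Mean Shift}

Let $\cI(z)=\{i:\|x_i-z\|<w\}$. We use Algorithm~2 of \cite{HFS}. It replaces $z$ by the mean of the points indexed by $\cI(z)$. If this leaves $z$ unchanged while some data point is at distance exactly $w$, one such point is included in the mean. We need two results from \cite{HFS} (Proposition~2, and Lemma~5 with Theorem~1):
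\begin{enumerate}
\item A point $z$ is a mode of $\widehat p$ if and only if no data point is at distance exactly $w$, the set $\cI(z)$ is nonempty, and $z$ is the mean of the points it indexes.
\item Every move strictly increases $\widehat p$, and the run started at $x_m$ stops at a mode $z_m$.
\end{enumerate}

Put $r_{ij}=\|x_i-x_j\|$. We call $x_i$ \emph{isolated} if $r_{ij}>w$ for all $j\ne i$. Isolated points exist exactly when $w$ is smaller than
\[
\wiso=\max_i\min_{j\ne i}r_{ij}.
\]
We call a mode $z$ \emph{proper} if $|\cI(z)|\ge2$.

\subsection{Gaussian Mixtures}

The data are $x_m=\mu_{k(m)}+\sigma g_m$, with fixed labels $k(m)\in\{1,\dots,K\}$ and independent $g_m\sim\GN(0,I)$. Cluster $k$ has $M_k\ge2$ points, and $\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|$. We fix $K$ and let $d\to\infty$. The sizes, the means and $\sigma$ may depend on $d$ arbitrarily.

\begin{definition}\label{def:rec}
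Mean Shift \emph{recovers the clusters} at bandwidth $w$ if $\|z_i-z_j\|<w/4$ holds exactly for the pairs with $k(i)=k(j)$.
\end{definition}

This allows nearby end points to be merged, as is usual in practice. Theorem~\ref{thm:defl} shows that no merging is needed when $\log M=o(d)$.

By scaling, we take $\sigma=1$ in all proofs and in all statements where $\sigma$ does not appear. ``With high probability'' (w.h.p.) means with probability tending to one. Positive constants $c,C$ may change from line to line and may depend on fixed parameters, but not on $d$ or $M$. A limit in probability can be verified along subsequences, so we may always assume that $(\log M)/d$ and each $(\log M_k)/d$ converge in $[0,\infty]$.

We use the following standard facts, where $g\sim\GN(0,I)$ and $\Lambda(u)=(u-1-\log u)/2$.
\begin{enumerate}
\item[(G1)] The density of $\|g\|^2/d$ is $(1+o(1))\sqrt{d/4\pi}\,u^{-1}e^{-d\Lambda(u)}$, uniformly in $u$. For fixed $u<1$, $\Pr(\|g\|^2\le ud)=e^{-d\Lambda(u)+o(d)}$. For all $u\ge1$,
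\[
\frac{c}{u\sqrt d}\,e^{-d\Lambda(u)}\le\Pr(\|g\|^2\ge ud)\le e^{-d\Lambda(u)}.
\]
\item[(G2)] $\Pr(\|g\|\le\sqrt d)\ge1/2$, and $\Pr(\|g\|\ge\sqrt d+s)\le e^{-s^2/2}$ for $s\ge0$.
\item[(G3)] If $h\ge0$ is radial and non-increasing, then $\E h(v+g)$ is non-increasing in $\|v\|$ \cite{Anderson}. If $h$ is the indicator of a ball, then $\E h(v+g)$ is log-concave in $v$ \cite{Prekopa}.
\end{enumerate}

\section{Analysis of the Criteria}

Define the non-decreasing functions
\[
S_i(w)=\sum_{j\ne i}\Big[1-\frac{r_{ij}^2}{w^2}\Big]_+,\quad
S(w)=\frac{\sum_iS_i(w)}{M-1},\quad
D(w)=\frac{\sum_{i\ne j}\mathbf 1(r_{ij}\le w)}{M-1}.
\]
Sums over $i\ne j$ run over ordered pairs. Both $S(w)$ and the fraction of non-isolated points are at most $D(w)$.

\begin{lemma}\label{lem:crit}
Up to an additive constant, $\ML(w)=\frac1M\sum_i\log S_i(w)-d\log w$. Moreover, $\LS(w)=\frac{2c_d}{M}w^{-d}(\theta(w)-S(w))$, where
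\[
\frac2{d+4}\le\theta(w)\le\frac2d\Big(1+\frac1M\sum_{i\ne j}\Big[1-\frac{r_{ij}^2}{4w^2}\Big]_+^{d/2}\Big).
\]
\end{lemma}
\begin{proof}
Only the term $\int\widehat p^{\,2}=M^{-2}\sum_{i,j}(K_w*K_w)(x_i-x_j)$ needs comment. Each diagonal summand equals $\int K_w^2=4c_dw^{-d}/(d+4)$. The AM--GM inequality gives
\[
[1-\|u-z/2\|^2]_+\,[1-\|u+z/2\|^2]_+\le[1-\|z\|^2/4-\|u\|^2]_+^2 .
\]
Integrating over $u$ and rescaling, we get
$(K_w*K_w)(z)\le[1-\|z\|^2/4w^2]_+^{d/2+2}\int K_w^2$.
\end{proof}

Splitting $[w_2,\infty)$ at the points $w_2e^{j/d}$ gives a comparison rule. We have $\wls<w_2$ whenever, for some $w_1$,
\begin{equation}\label{eq:compare}
\Big(\frac{w_2}{w_1}\Big)^d\big(S(w_1)-\theta(w_1)\big)>T(w_2):=\sum_{j\ge0}e^{-j}S\big(w_2e^{(j+1)/d}\big).
\end{equation}

\begin{lemma}\label{lem:iso}
If $x_m$ is isolated, then $z_m=x_m$. Otherwise $z_m$ is a proper mode.
\end{lemma}
\begin{proof}
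The modes that are not proper are exactly the isolated points. At such a point $\widehat p=K_w(0)/M$, while $\widehat p\ge K_w(0)/M$ at every data point. Since every move increases $\widehat p$, no run can end at an isolated point unless it starts there.
\end{proof}

The next lemma is the familiar fact that a small Gaussian sample is nearly a regular simplex \cite{HMN}. Write $\bar g_A$ for the mean of $\{g_i\}_{i\in A}$.

\begin{lemma}\label{lem:simplex}
Let $\log M=o(d)$. W.h.p., uniformly over nonempty $A$ and all $j,k,l$,
\[
\|g_j-\bar g_A\|^2=d\pm\frac d{|A|}+o(d),\qquad
|\langle g_j-\bar g_A,\mu_k-\mu_l\rangle|\le o(\sqrt d)\|\mu_k-\mu_l\|,
\]
with the minus sign if and only if $j\in A$. In particular, $\min_{i\ne j}r_{ij}^2\ge(2-o(1))d$.
\end{lemma}
\begin{proof}
Apply (G1) to $g_i$ and $(g_i\pm g_j)/\sqrt2$, and take a union bound. This gives $\|g_i\|^2=d+o(d)$ and $\langle g_i,g_j\rangle=o(d)$ for all $i\ne j$. Likewise, the projections of all $g_i$ on the directions $\mu_k-\mu_l$ are $o(\sqrt d)$. Now expand $g_j-\bar g_A$, whose coefficients have absolute sum at most $2$.
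\end{proof}

Let $Y\sim\GN(0,2I)$ and $F(w)=\Pr(\|Y\|\le w)$.

\begin{lemma}\label{lem:var}
Let $h:\R^d\to[0,1]$ be radial and non-increasing. Put $m_h=\E h(Y)$ and $U_h=\frac1{M(M-1)}\sum_{i\ne j}h(x_i-x_j)$. Then
\[
\frac{m_h}{2K}\le\E U_h\le m_h,\qquad \operatorname{Var}U_h\le CM^{-1/3}\Big(m_h+\frac1M\Big)^2 .
\]
In particular, $\E D(w)\le MF(w)$. If $M\to\infty$ and $MF(w)\ge c$, then w.h.p.\ $D(w)\ge MF(w)/4K$.
\end{lemma}
\begin{proof}
By (G3), each summand has mean at most $m_h$. Equality holds for the $\sum_kM_k(M_k-1)\ge M^2/2K$ pairs within clusters.

Gaussian hypercontractivity \cite{Nelson} states that $\E f_1(Z_1)f_2(Z_2)\le\|f_1\|_{3/2}\|f_2\|_{3/2}$ for jointly Gaussian standard vectors with cross-covariance $\frac12I$. The vectors $(g_i-g_j)/\sqrt2$ and $(g_i-g_{j'})/\sqrt2$ are such a pair. Since $h^{3/2}\le h$, summands sharing one index have covariance at most $m_h^{4/3}$. Hence $\operatorname{Var}U_h\le C(m_h/M^2+m_h^{4/3}/M)$, which implies the stated bound. The last claim follows from Chebyshev's inequality.
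\end{proof}

\section{Failure of Least-Squares Cross-Validation}

We locate $\wls$ in three regimes of sample size. The means $\mu_k$ are arbitrary throughout this section.

\begin{proposition}\label{prop:small}
If $M\to\infty$ and $\log M=o(d)$, then w.h.p.\ $\wls=(1+o(1))\sigma\sqrt{2d}$, and a fraction $1-o(1)$ of the points are isolated at $\wls$.
\end{proposition}
\begin{proof}
Fix $\varepsilon\in(0,1)$. Define $w_2$ and $\gamma>0$ by $MF(w_2)=\varepsilon$ and $MF(w_2e^{-\gamma})=\varepsilon/2$. By (G1), $w_2^2=(2+o(1))d$ and $\gamma\to0$.

The variable $\log\|Y\|$ has a log-concave density, so $s\mapsto\log F(e^s)$ is concave. Comparing slopes, for every fixed $\delta>0$,
\[
\frac{\log2}{\gamma}\le\frac{-\log F(w_2e^{-\gamma-\delta})}{\delta}
=\frac{d\Lambda(e^{-2\delta})+o(d)}{\delta}\le\delta d+o(d).
\]
Thus $\gamma d\to\infty$. Concavity and monotonicity also give $MF(w_2e^s)\le\varepsilon2^{1+s/\gamma}$ for all real $s$. Since $S(w)=\int_0^\infty2e^{-2u}D(we^{-u})\,du$, we obtain $\E S(w_2e^s)\le6\varepsilon\gamma2^{s/\gamma}$. Therefore $\E T(w_2)=O(\gamma)$.

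Take $w_1=w_2e^{-\gamma/2}$. By Lemma~\ref{lem:var}, w.h.p.\ $S(w_1)\ge(1-e^{-\gamma})D(w_2e^{-\gamma})\ge c\gamma$. By Lemmas~\ref{lem:crit} and~\ref{lem:simplex}, w.h.p.\ $\theta(w_1)\le\frac2d(1+Me^{-cd})=o(\gamma)$. The left side of \eqref{eq:compare} is then at least $c\gamma e^{\gamma d/2}$, so Markov's inequality gives $\wls<w_2$ w.h.p.

Also $\LS(\wls)\le\LS(w_1)<0$, which forces $\wls>\min r_{ij}\ge(1-o(1))\sqrt{2d}$. Finally, the fraction of non-isolated points is at most $D(w_2)$, whose mean is at most $\varepsilon$. Since $\varepsilon$ is arbitrary, this fraction tends to zero in probability.
\end{proof}

\begin{proposition}\label{prop:mid}
Let $(\log M)/d\to\alpha\in(0,\infty)$, and let $t_0\in(0,2)$ solve $\Lambda(t_0/2)=\alpha$. W.h.p.\ $\wls^2=(t_0+o(1))d\sigma^2$, and a fraction $1-o(1)$ of the points are isolated at $\wls$.
\end{proposition}
\begin{proof}
Fix $t_0<t_1<t_2<2$ and put $w_j^2=t_jd$. By (G1),
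\begin{equation}\label{eq:Fw}
MF(w_1)\ge e^{cd},\qquad w_j^{-d}F(w_j)=(e/2d)^{d/2}e^{-t_jd/4+o(d)}.
\end{equation}
The function $w^{-d}F(w)$ is non-increasing. With Lemma~\ref{lem:var}, this gives
\begin{align*}
S(w_1)&\ge(1-e^{-2/d})D(w_1e^{-1/d})\ge e^{-o(d)}MF(w_1)\quad\text{w.h.p.},\\
\E T(w_2)&\le M\sum_{j\ge0}\min\{eF(w_2),e^{-j}\}\le e^{o(d)}MF(w_2).
\end{align*}
To bound $\theta$, substitute $\|Y\|^2=uw_1^2$ and use (G1):
\[
\E\Big[1-\frac{\|Y\|^2}{4w_1^2}\Big]_+^{d/2}=e^{o(d)}F(w_1)\int_0^4\psi(u)^{d/2}\frac{du}u,
\quad \psi(u)=u\Big(1-\frac u4\Big)e^{t_1(1-u)/2}.
\]
We have $\max_{[0,4]}\psi<1$. For $u\le1$ this follows from $ue^{1-u}\le1$, and for $u>1$ from $u(1-u/4)\le1$. Since $\psi(u)/u$ is bounded, the integral is at most $e^{-cd}$, and so $\E\theta(w_1)\le e^{-cd}MF(w_1)$. By \eqref{eq:Fw} and Markov's inequality, \eqref{eq:compare} holds w.h.p., and $\wls<w_2$.

For $t<t_0$ we have $\E S(\sqrt{td})\le e^{-cd}$, so w.h.p.\ $\LS>0$ on $(0,\sqrt{td}\,]$. This proves the formula for $\wls$.

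Now write $t_0=b^2+b$ with $b\in(0,1)$, and fix a small $\delta>0$. A given point $x_i$ satisfies $\|x_i-\mu_l\|^2\ge(1-\delta)d$ for all $l$ w.h.p., by (G1) and (G3). With $\lambda=(1/b-1)/2$, we have $\E e^{-\lambda\|g-v\|^2}=b^{d/2}e^{-(1-b)\|v\|^2/2}$. Conditionally on such an $x_i$, Chernoff's bound gives
\[
\Pr\big(r_{ij}^2\le(t_0+\delta)d\big)\le\exp\Big(\frac d2\big[b-b^2+\log b+O(\delta)\big]\Big).
\]
Multiplying by $M=e^{d\Lambda(t_0/2)+o(d)}$ gives $\exp(-\frac d2[\zeta(b)-O(\delta)-o(1)])$, where
\[
\zeta(b)=1-\frac{3b}2+\frac{b^2}2+\log\frac{1+b}2 .
\]
Here $\zeta(1)=0$ and $\zeta'(b)=(b-1)(b+\frac12)/(1+b)<0$, so $\zeta(b)>0$. For small $\delta$, each point is thus isolated at $\wls$ with probability $1-o(1)$, uniformly in $i$. Markov's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{prop:large}
If $(\log M)/d\to\infty$, then w.h.p.
\[
\wls=(1+o(1))\,\sigma\sqrt{2d/e}\;M^{-1/(d+4)}.
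\]
\end{proposition}
\begin{proof}
Let $q=(4\pi)^{-d/2}$, the maximum of the density of $Y$. Let $p$ be the mixture density with weights $M_k/M$, so that $q/K\le\|p\|_2^2\le q$. Define $\bar w$ by
\begin{equation}\label{eq:wbar}
MV_d\,q\,\bar w^{\,d+4}=1 .
\end{equation}
Stirling's formula gives $\bar w=(1+o(1))\sqrt{2d/e}\,M^{-1/(d+4)}=o(\sqrt d)$. Put
\[
\beta(w)=\frac{\|p-K_w*p\|_2^2}{\|p\|_2^2},\qquad v(w)=\frac{\int K_w^2}{M\|p\|_2^2}.
\]
By \eqref{eq:wbar}, $v(w)$ lies within constant factors of $\bar w^4(\bar w/w)^d$.

\emph{Step 1: uniform approximation.} Let $h$ be $K_w/K_w(0)$ or $(K_w*K_w)/K_w(0)$, and put $\eta=M^{-1/10}$. In both cases $h$ is a fixed radial non-increasing function of $z/w$, so $U_h$ increases with $w$ to the constant $h(0)$. Consider the $O(\eta^{-1}\log M)$ bandwidths at which $\E U_h=M^{-2}(1+\eta)^j$, $j\ge0$. By Lemma~\ref{lem:var}, the bound $|U_h-\E U_h|\le\eta(m_h+1/M)$ holds at all of them, except with probability $O(M^{-1/3}\eta^{-3}\log M)=o(1)$. By monotonicity it extends to all $w>0$, with $C\eta$ in place of $\eta$.

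We have $K_w(0)m_h\le q$ and $K_w(0)=\frac{d+4}4\int K_w^2$. Up to $O(q/M)$, the quantity $K_w(0)\E U_h$ equals $\int p\,(K_w*p)$ in the first case and $\|K_w*p\|_2^2$ in the second. Hence w.h.p., uniformly in $w$,
\begin{equation}\label{eq:Q}
Q(w):=1+\frac{\LS(w)}{\|p\|_2^2}=\beta(w)+(1+o(1))v(w)+O(\eta).
\end{equation}
Since $\bar w^4\ge M^{-4/d}$, we have $\eta\le\bar w^4e^{-d}$ for large $d$.

\emph{Step 2: the bias.} Put $\nu=d/2+1$. The Fourier transform of $K_1$ at a frequency of norm $t$ is
\[
\Phi(t)=\Gamma(\nu+1)(2/t)^\nu J_\nu(t)=\prod_{i\ge1}(1-t^2/j_i^2).
\]
The Bessel function satisfies $|J_\nu|\le1$, and its positive zeros satisfy $j_i>\nu$ and $\sum_ij_i^{-2}=1/(2d+8)$ \cite{Watson}. Consequently
\begin{itemize}
\item $\Phi(t)\le e^{-t^2/(2d+8)}$ for $t\le\nu$, and $|\Phi(t)|\le e^{-cd}$ for $t\ge\nu$;
\item $\Phi(t)=e^{-(1+o(1))t^2/2d}$ for $t=o(d)$;
\item $0\le1-\Phi(t)\le t^2/2d$ for all $t$, because $K_1$ has covariance $I/(d+4)$.
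\end{itemize}
By Plancherel's theorem, $\beta(w)=\E(1-\Phi(w\|\xi\|))^2$, where the density of $\xi$ is proportional to the squared modulus of the Fourier transform of $p$. This density is at most $K$ times that of $\GN(0,I/2)$.

Fix $\delta>0$. Outside an event of probability $e^{-cd}$, we have $|\log(2\|\xi\|^2/d)|\le\delta/2$. Put $\Psi(y)=(1-e^{-y/4})^2\le y^2/16$. For $u=o(\sqrt d)$, the bounds on $\Phi$ give
\begin{equation}\label{eq:beta}
\beta(u)\le\Psi(u^2e^{\delta})+u^4e^{-cd},\qquad
\inf_{w\ge u}\beta(w)\ge\Psi(u^2e^{-\delta})-u^4e^{-cd}.
\end{equation}
In the first inequality, the exceptional event is handled by the third bound on $\Phi$ and Cauchy--Schwarz.

\emph{Step 3: comparison.} By \eqref{eq:Q} and \eqref{eq:beta},
\[
Q(\bar we^\delta)\le\Psi(\bar w^2e^{3\delta})+\bar w^4e^{-cd},\qquad
\inf_{w\ge\bar we^{3\delta}}Q(w)\ge\Psi(\bar w^2e^{5\delta})-\bar w^4e^{-cd}.
\]
Since $\Psi'(y)\ge ye^{-y/2}/8$ and $\bar w^2=o(d)$, the two values of $\Psi$ differ by at least $\bar w^4e^{-o(d)}$. Thus $\wls<\bar we^{3\delta}$. For $w\le\bar we^{-\delta}$, the term $v(w)$ gives $Q(w)\ge c\bar w^4e^{\delta d}$, whereas $Q(\bar we^\delta)=O(\bar w^4)$. Thus $\wls>\bar we^{-\delta}$. As $\delta$ is arbitrary, the claim follows.
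\end{proof}

\begin{theorem}\label{thm:ls}
Let $M\to\infty$ and $\kappa=(1-\log2)/8\approx0.0384$. For any means $\mu_k$, the fraction of points that are isolated at $\wls$ converges in probability to
\[
1\quad\text{if }\ \limsup\frac{\log M}{d^2}<\kappa,\qquad\qquad
0\quad\text{if }\ \liminf\frac{\log M}{d^2}>\kappa .
\]
In the first case, w.h.p.\ Mean Shift returns $(1-o(1))M$ singleton clusters, whose end points are pairwise more than $\wls$ apart.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:small} and~\ref{prop:mid}, we may assume $(\log M)/d\to\infty$. Fix a small $\delta>0$. W.h.p.\ $\wls$ lies between the two values $w=\bar we^{\pm\delta}$, both of which are $o(\sqrt d)$.

A given point $x_i$ is w.h.p.\ at squared distance $(1+o(1))d$ from its own mean, and at least $(1-o(1))d$ from every mean. Condition on such an $x_i$. Another point of its cluster lies within $w$ of it with probability $\pi_w=V_dw^d(2\pi e)^{-d/2}e^{o(d)}$. By (G3), the same expression is an upper bound for points of other clusters. By \eqref{eq:wbar},
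\[
M\pi_w=\bar w^{-4}e^{\pm\delta d}(2/e)^{d/2}e^{o(d)}
=\exp\Big(\frac{4\log M}{d+4}-4\kappa d\pm\delta d+o(d)\Big).
\]
In the first case this tends to zero for small $\delta$, so $x_i$ is isolated w.h.p. In the second case it is at least $e^{cd}$, so $x_i$ has a neighbor w.h.p.\ if its cluster has at least $M/d$ points. The remaining clusters hold a fraction at most $K/d$ of the data. Markov's inequality gives both limits, and Lemma~\ref{lem:iso} gives the last assertion.
\end{proof}

The constant $\kappa$ has a simple meaning. Squared error tunes the bandwidth to the density level $\int p^2$, while a typical data point sees a density that is smaller by the factor $(2/e)^{d/2}$. The number of neighbors grows only like $M^{4/(d+4)}$, and it has to make up for this factor.

Theorem~\ref{thm:ls} does not contradict the experiment in \cite{HFS}. That experiment has $d=100$ and minimizes over a finite list of bandwidths, while the theorem is asymptotic and concerns the exact minimizer.

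\section{Exact Recovery with Likelihood Cross-Validation}

An isolated point is an obvious obstacle to clustering. We now show that within a Gaussian cluster it is the only one. The key observation is that a proper mode is an average of midpoints of data points, and that all midpoints lie well inside the region where isolated points occur.

\begin{proposition}\label{prop:one}
Consider the data set $g_1,\dots,g_n$ with $n\ge2$ and mean $\bar g$. Suppose that $\log n=o(d)$, or that $\log n\ge\alpha d$ for a fixed $\alpha>0$. There are deterministic $w_\flat\ge c/\sqrt{d+\log n}$ and $\eta\to0$ such that w.h.p.:
\begin{enumerate}
\item for every $w<w_\flat$, at least two points are isolated;
\item for every $w\in[w_\flat,2\sqrt d\,]$, all proper modes are within $\eta w$ of $\bar g$, and all isolated points are at least $0.7\sqrt d$ from $\bar g$.
\end{enumerate}
\end{proposition}
\begin{proof}
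If $\log n=o(d)$, take $w_\flat^2=1.8d$ and apply Lemma~\ref{lem:simplex}. Below $w_\flat$ all points are isolated. A mean of two or more points is within squared distance $(1.5+o(1))d$ of every point, so for $w\ge w_\flat$ the only proper mode is $\bar g$. Finally, $\|g_i-\bar g\|^2\ge(\frac12-o(1))d$ for all $i$.

Now let $\log n\ge\alpha d$. Define $t>1$ by $d\Lambda(t)=\log n$, and put
\[
R^2=td,\qquad L=d\log(et/2),\qquad R_1^2=R^2-L/8,\qquad \rho^2=R^2-L/4 .
\]
Since $t\ge1+c$, we have
\[
0.3d\le L\le R^2/2,\qquad cR^2\le\log n\le R^2,\qquad R=e^{o(L)}.
\]
Let $G$ be the standard Gaussian measure and $B(z,w)$ the open ball. Define $w_\flat$ by $nG(B(z,w_\flat))=1/d$ for $\|z\|=R_1$. Write $H(s)=G(B(z,w_\flat))$ for $\|z\|=s$.

\emph{Step 1: proper modes have norm at most $\rho$.} A midpoint $(g_i+g_j)/2$ has law $\GN(0,I/2)$. By (G1) and $\Lambda'\le1/2$, the expected number of midpoints of norm greater than $\rho$ is at most
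\[
n^2e^{-d\Lambda(2t)+L/4}=e^{d(2\Lambda(t)-\Lambda(2t))+L/4}=e^{-L/4}.
\]
So w.h.p.\ there is none. A mean of two or more points is the average of their pairwise midpoints, so it also has norm at most $\rho$.

\emph{Step 2: two points are isolated at $w_\flat$.} Put $u=\max\{1,R_1^2/d\}$. By convexity, $\Lambda(t)-\Lambda(u)\ge(t-u)\Lambda(t)/(t-1)\ge cL/d$. Hence (G1) gives $n\Pr(\|g\|^2\ge ud)\to\infty$.

Split the sample into two halves, and take the point of largest norm in each. W.h.p.\ both have norm at least $\max\{\sqrt d,R_1\}$. Condition on the index and value of one of them. The other points of its half are Gaussians conditioned on a ball of measure at least $1/2$, and the other half is unaffected. So it has a neighbor within $w_\flat$ with probability at most $2nH(R_1)=2/d$. This proves claim~1.

\emph{Step 3: $w_\flat\ge1/R$.} On a ball of radius $w_\flat$ centered at distance $R_1$, the Gaussian density is at most $(2\pi)^{-d/2}e^{-R_1^2/2+Rw_\flat}$. Together with $V_d\le(2\pi e/d)^{d/2}$, this gives
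\[
1/d=nH(R_1)\le(w_\flat/R)^d\,e^{L/16+Rw_\flat}.
\]
If $w_\flat<1/R$, the right side is at most $e(td)^{-d}(et/2)^{d/16}<1/d$, a contradiction.

\emph{Step 4: balls centered within radius $\rho$ have large mass.} We first show that $nH(0)\ge e^{cR^2}$. Fix $\delta>0$ with $\Lambda(1-\delta)<\alpha/2$. If $w_\flat^2\ge(1-\delta)d$, then $nH(0)\ge\sqrt n$ by (G1). Otherwise, recall that $\E e^{\lambda\omega_1}\le e^{\lambda^2/2d}$ for $\omega$ uniform on the unit sphere. For $\|z\|=R_1$ this yields
\[
\frac{H(R_1)}{H(0)}=e^{-R_1^2/2}\,\E\big[e^{\langle z,g\rangle}\,\big|\,\|g\|<w_\flat\big]\le e^{-\delta R_1^2/2},
\]
so $nH(0)\ge e^{\delta R_1^2/2}/d$. In both cases $nH(0)\ge e^{cR^2}$.

By (G3), $\log H$ is concave. Since $1-\rho/R_1\ge L/16R^2$, interpolating between $0$ and $R_1$ gives $\log(nH(\rho))\ge cL-\log d$. So there is a constant $a>0$ such that
\begin{equation}\label{eq:mass}
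nG(B(z,w))\ge e^{aL}\qquad\text{whenever }\|z\|\le\rho\text{ and }w\ge w_\flat .
\end{equation}

\emph{Step 5: the population drift.} Let $w_\flat\le w\le2\sqrt d$, $\tau=e^{-aL/4}$, $\|z\|\ge\tau$ and $y=z/\|z\|$. Let $X$ be the first coordinate of $g$ conditioned on $\|g\|<w$, and let $\chi(s)=\log\E e^{sX}$. Given $g\in B(z,w)$, the vector $z-g$ has density proportional to $e^{\langle z,v\rangle-\|v\|^2/2}$ on $B(0,w)$. Since $\chi$ is convex and $\tau w\le1$,
\begin{equation}\label{eq:drift}
\E\big[\langle z-g,y\rangle\,\big|\,g\in B(z,w)\big]=\chi'(\|z\|)
\ge\frac{\E X\sinh\tau X}{\E\cosh\tau X}\ge\frac\tau2\E X^2\ge\frac{c\tau}{R^4}.
\end{equation}
For the last inequality, note that $\E X^2$ increases with $w$ and is at least $c/(R^2d)$ at $w=1/R$.

\emph{Step 6: passing to the sample.} Let $G_n$ be the empirical measure. Balls and their intersections with half-spaces form a class of VC dimension $O(d)$. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Section~5.1]{BBL} imply that w.h.p., for all $A$ in this class,
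\[
|G_n(A)-G(A)|\le C\Big(\sqrt{G(A)\,d\log n/n}+d\log n/n\Big).
\]
For $B=B(z,w)$ as in \eqref{eq:mass} and $A\subseteq B$, the right side is at most $e^{-aL/3}G(B)$. In particular, $B$ contains at least two data points. So for $w\ge w_\flat$, isolated points have norm greater than $\rho\ge\sqrt{7d/8}$.

Let $z$ be a proper mode, and suppose that $\|z\|\ge\tau$. We have $\|z\|\le\rho$ by Step~1, and $\int_B\langle z-x,y\rangle\,dG_n(x)=0$ because $z$ is a mode. Integrate the deviation bound over the sets $B\cap\{x:\pm\langle z-x,y\rangle>s\}$ for $0<s<w$. This shows that the left side of \eqref{eq:drift} is at most $2we^{-aL/3}$, which contradicts \eqref{eq:drift} since $R=e^{o(L)}$. Hence $\|z\|<\tau=o(1/R)$.

Finally, $\E\|\bar g\|^2=d/n$, so $\|\bar g\|=o(1/R)$ w.h.p. As $w\ge1/R$, claim~2 follows.
\end{proof}

For a fixed $\varepsilon\in(0,1]$, call the mixture \emph{separated} if one of the following holds:
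\begin{enumerate}
\item[(A)] $\Delta\ge\sigma\big((1+\varepsilon)\sqrt{2d}+\sqrt{8\log M}\big)$;
\item[(B)] $\log M=o(d)$ and $\Delta\ge(1+\varepsilon)\sigma\sqrt d$.
\end{enumerate}

\begin{theorem}\label{thm:hit}
Let the mixture be separated, and put $W=(1+\varepsilon/4)\sigma\sqrt{2d}$. W.h.p., simultaneously for all $w\le W$, Mean Shift recovers the clusters \textbf{if and only if} $w\ge\wiso$.
\end{theorem}
\begin{proof}
W.h.p.\ the projections of all $g_m$ on the directions $\mu_k-\mu_l$ have length at most $\sqrt{2\log M}+o(\sqrt d)$. The convex hulls of different clusters are then at distance at least $\Delta-\sqrt{8\log M}-o(\sqrt d)$. This exceeds $W$ under (A), and it exceeds $\sqrt d>W/4$ under (B).

In both cases, a mean of points of one cluster is more than $W$ away from every point of another cluster. Under (A) we have just shown this. Under (B), Lemma~\ref{lem:simplex} bounds the squared distance from below by $(1-o(1))(\Delta^2+d)>W^2$. So for $w\le W$ a run never sees a point of another cluster, and end points from different clusters are more than $w/4$ apart. As $W<2\sqrt d$, we can apply Proposition~\ref{prop:one} to each cluster.

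If no point is isolated, then $w\ge w_\flat$ for each cluster. By Lemma~\ref{lem:iso}, all runs from a cluster end within $\eta w$ of its sample mean. Hence the clusters are recovered.

If a cluster has two isolated points, their end points are more than $w$ apart. If it has exactly one, then $w\ge w_\flat$, and that point is at least $0.7\sqrt d-\eta w>w/4$ from the other end points of its cluster. Either way recovery fails.
\end{proof}

It remains to show that the likelihood bandwidth falls between $\wiso$ and $W$.

\begin{proposition}\label{prop:ml}
For any means and any sizes $M_k\ge2$, w.h.p.
\[
\wiso<\wml\le(1+o(1))\sigma\sqrt{2d}.
\]
\end{proposition}
\begin{proof}
For $w\le\wiso$ some $S_i(w)$ vanishes, so $\ML(w)=-\infty$. This is the observation of \cite{SG}.

For the upper bound, fix $\delta>0$ and put $u=(1+\delta)\sqrt{2d}$. Let $N_i$ count the other points of the cluster of $x_i$ that are within distance $u$ of it, and put $a_i=[\|g_i\|-(1+\delta)\sqrt d\,]_+$. We claim that w.h.p.
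\begin{equation}\label{eq:Ni}
N_i\ge c\,M_{k(i)}\,e^{-(a_i+1)^2/2}\qquad\text{for all }i .
\end{equation}
Write $n=M_{k(i)}$. If $\log n=o(d)$, then $N_i=n-1$ by Lemma~\ref{lem:simplex} applied to that cluster.

Otherwise, condition on $g_i$. Suppose that the component of $g_j$ along $g_i$ lies in $[a_i,a_i+1]$, and that its orthogonal part has norm at most $\sqrt d$. Then $r_{ij}^2\le(1+\delta)^2d+d\le u^2$. So $N_i$ is binomial with success probability at least $\frac16e^{-(a_i+1)^2/2}$. By (G2), w.h.p.\ all $g_i$ in the cluster have norm at most $(1+\delta/2)\sqrt d+\sqrt{2\log n}$, which gives $a_i+1\le\sqrt{2\log n}-1$. For such $g_i$, the conditional mean of $N_i$ is at least $ce^{\sqrt{2\log n}}$, which is much larger than $\log n$. Chernoff's bound and a union bound now prove \eqref{eq:Ni}.

At $w_1=(1+\delta)u$ we have $S_i(w_1)\ge cN_i$. Also $\frac1M\sum_i\log M_{k(i)}\ge\log(M/K)$, and $\E a_i^2\le2$ by (G2). Hence w.h.p.\ $\frac1M\sum_i\log S_i(w_1)\ge\log M-o(d)$. Since $S_i\le M$ at every bandwidth, Lemma~\ref{lem:crit} gives $d\log(\wml/w_1)\le o(d)$. As $\delta$ is arbitrary, the claim follows.
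\end{proof}

\begin{theorem}\label{thm:ml}
Let the mixture be separated, with arbitrary sizes $M_k\ge2$. W.h.p., Mean Shift with bandwidth $\wml$ recovers the clusters. If $M\to\infty$, at any rate, then w.h.p.\ Mean Shift with bandwidth $\wls$ does not.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{thm:hit} and Proposition~\ref{prop:ml}. If $\log M\le\kappa d^2/2$, the second follows from Theorem~\ref{thm:ls}. Otherwise $d\le C\sqrt{\log M}$, and Proposition~\ref{prop:large} gives $\wls\le e^{-c\sqrt{\log M}}$. This is smaller than $w_\flat$ for every cluster, so there are isolated points and Theorem~\ref{thm:hit} applies.
\end{proof}

When $M\to\infty$ and $\log M=o(d)$, Lemma~\ref{lem:simplex} and Propositions~\ref{prop:small} and~\ref{prop:ml} show that both bandwidths are $(1+o(1))\sigma\sqrt{2d}$. The observation of \cite{HFS} is therefore correct for both criteria, but the two bandwidths lie on opposite sides of $\wiso$.

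We also remark that the term $\sqrt{8\log M}$ in (A) is the natural one for large samples. If $K=2$ and $\Delta\le(1-\varepsilon)\sigma\sqrt{8\log M}$, the expected number of points closer to the wrong mean tends to infinity with $M$.

\section{Mean Shift Deflation with Unknown Variance}

The deflation procedure of \cite[Algorithm~3]{HFS} starts a run at an unassigned point, declares $\cI(z)$ to be a cluster when the run ends at $z$, and repeats. It was proposed as a heuristic for $w^2=2d\sigma^2$ and $\Delta>2\sigma\sqrt d$. We show that half of this separation suffices, that $\sigma$ need not be known, and that the constant cannot be lowered further.

\begin{theorem}\label{thm:defl}
Let $\log M=o(d)$ and fix $\varepsilon\in(0,1/5]$.
\begin{enumerate}
\item Let $\Delta\ge(1+\varepsilon)\sigma\sqrt d$ and $w=\wml$. W.h.p.\ every run reaches the sample mean of its own cluster in at most two updates and stops there. Deflation returns the true clusters after exactly $K$ runs.
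\item Let $K=2$, $M_1,M_2\to\infty$ and $\Delta\le(1-\varepsilon)\sigma\sqrt d$. W.h.p.\ there is no bandwidth at which Mean Shift or deflation recovers the clusters.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, Lemma~\ref{lem:simplex} and Proposition~\ref{prop:ml} give $w^2=(2+o(1))d$. As in the proof of Theorem~\ref{thm:hit}, no run sees another cluster. Since $w>\wiso$, the first update averages at least two points. By Lemma~\ref{lem:simplex}, any such average is within squared distance $(1.5+o(1))d$ of the whole cluster. So the second update gives the sample mean of the cluster, and the ball around it contains exactly that cluster.

For part 2, if $w^2<(2-\varepsilon)d$, then all points are isolated and both methods fail. Let $w^2\ge(2-\varepsilon)d$, let $z$ be a proper mode, and put $A=\cI(z)$. We may assume that at least half of $A$ belongs to cluster~1. By Lemma~\ref{lem:simplex}, every $x_j$ in cluster~1 satisfies
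\[
\|x_j-z\|^2\le\Delta^2/4+3d/2+o(d)<w^2 .
\]
So $A$ contains cluster~1, and $|A|\to\infty$. Then every $x_j$ in cluster~2 satisfies $\|x_j-z\|^2\le\Delta^2+d+o(d)<w^2$. Thus the only proper mode is the mean of all the data, and its ball contains every point.

It follows that the first cluster declared by deflation is a singleton or the whole data set. For Mean Shift, either some cluster has two isolated points, or both clusters have a point whose run ends at the common proper mode. Both alternatives violate Definition~\ref{def:rec}.
\end{proof}

\section{Conclusion}

We have determined what the two leave-one-out criteria do for Epanechnikov Mean Shift on high-dimensional spherical Gaussian mixtures. Recovery begins exactly at the largest nearest-neighbor distance. The least-squares bandwidth stays below that distance, and leaves almost all points isolated until $\log M$ reaches $\frac{1-\log2}{8}d^2$. The likelihood bandwidth exceeds it without growing large enough to join separated clusters. This gives exact recovery with no knowledge of $K$ or $\sigma$. The results are asymptotic in $d$ and assume a fixed number of components with a common variance. Unequal variances and growing $K$ are not covered.

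\end{document}
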